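# How to Combine Search Trees of Unequal Depth in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with tree search converges at rate $\gamma^h$ when its returns bootstrap from the search values, where $\gamma$ is the discount factor and $h$ is the depth (Efroni et al. 2019). That guarantee concerns complete trees, whereas practical search follows some lines deeper than others. We ask whether extra search beyond depth $h$ can do harm. It can, and we determine when. For $m$-step returns with $h,m\ge2$, allowing one extra ply preserves convergence on all MDPs if and only if $\gamma^{h+m-1}(1+\gamma)<1$. Otherwise, a single extra node expansion can create a suboptimal fixed point. With two or more extra plies, the worst-case rate is exactly $\gamma^h(1-\gamma^m)/(1-\gamma)$ for $m$-step returns and $\gamma^h/(1-\gamma\lambda)$ for $\lambda$-returns. Whenever this rate exceeds one, the algorithm can oscillate forever. We also find the exact threshold for policy iteration with state-dependent depth, and show that a published algorithm of this kind cycles on a 16-state MDP. Finally, using the root value as a floor for the return restores the $\gamma^h$ rate and the original asymptotic error bound for trees of every shape.

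## 1 Introduction

Many Reinforcement Learning (RL) systems choose actions by tree search and train a value function on returns that bootstrap from the search values. TDLeaf($\lambda$) (Baxter, Tridgell, and Weaver 1999) and MuZero (Schrittwieser et al. 2020) are examples. Efroni et al. (2019) justified this design. They introduced two Policy Iteration (PI) schemes, $hm$-PI and $h\lambda$-PI, which combine a depth-$h$ search with partial evaluation. Both converge at rate $\gamma^h$ from any initial value and for any length of the return.

In their analysis, every leaf of every tree lies at depth exactly $h$. Practical search is *selective*. Chess programs extend critical moves (Anantharaman, Campbell, and Hsu 1990), best-first search expands the leaf of the current best line (Korf and Chickering 1996), and adaptive lookahead assigns different depths to different states (Rosenberg et al. 2023). We therefore ask: *does the guarantee survive if every tree is complete to depth $h$, and some lines are searched further?*

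There is reason to expect so, since the root values of such trees still contract toward the optimal value at rate $\gamma^h$. However, the agent searches again after every move. With unequal depths, it may pay for a plan at one state and abandon that plan at the next. The return records these payments, and the resulting error in the value function misleads the next round of searches.

We determine when this feedback sustains itself. The answer depends on the number $\sigma$ of extra plies allowed, but only through whether it is zero, one, or more.

- For $\sigma=0$ the algorithm always converges, as is known.
- For $\sigma=1$ it converges from every initial value with $Tv_0\ge v_0$, where $T$ is the Bellman operator. For $h,m\ge2$, it converges from all initial values exactly when $\gamma^{h+m-1}(1+\gamma)<1$ (Theorem 4). Longer returns help.
- For $\sigma\ge2$, even such an initialization gives no protection. The threshold is $\gamma^h(1+\gamma+\dots+\gamma^{m-1})=1$ for $m$-step returns and $\gamma^h+\gamma\lambda=1$ for $\lambda$-returns (Theorem 5). Longer returns hurt.

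The failure persists when evaluation is exact and each tree is complete, provided that the depths at different states can differ by two or more. Theorem 6 gives the threshold for every finite set of depths greater than one. A related example contradicts the convergence theorem stated by Rosenberg et al. (2023) for their Threshold-based Lookahead PI.

The remedy uses a quantity that the search has already computed: never let the return fall below the root value (Theorem 8).

## 2 Preliminaries

We consider a Markov Decision Process (MDP) with finitely many states, a finite action set at each state, transition kernel $P$, reward $r$, and discount factor $\gamma\in(0,1)$. Policies are stationary and deterministic. The Bellman operators are
$$T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v,$$
with fixed points $v^\pi$ and $v^*$. Inequalities and maxima of vectors are component-wise, and scalars stand for constant vectors. Besides the max norm, we use
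$$\|x\|_\pm=\|x^+\|_\infty+\|x^-\|_\infty,$$
where $x^+$ and $x^-$ are the positive and negative parts of $x$. It lies between $\|x\|_\infty$ and $2\|x\|_\infty$.

To treat all returns together, let $N\in\{0,1,\dots,\infty\}$ be a random rollout length, independent of the trajectory. The *return operator* is
$$R^\pi u=\mathbb E\big[(T^\pi)^Nu\big],\qquad (T^\pi)^\infty u=v^\pi .$$
We associate with it the constants
$$\beta=\mathbb E[\gamma^N],\qquad \ell=\frac{1-\beta}{1-\gamma},\qquad W=\ell+\beta=\mathbb E\sum_{t=0}^N\gamma^t .$$

The operator $R^\pi$ is monotone, and it commutes with $T^\pi$ because $T^\pi$ is affine. It satisfies $R^\pi(u+c)=R^\pi u+\beta c$ and $R^\pi v^*\le v^*$. For a constant $c\ge0$,
$$T^\pi u\ge u-c\quad\Longrightarrow\quad R^\pi u\ge u-\ell c\ \text{ and }\ T^\pi R^\pi u\ge R^\pi u-\beta c.\tag{1}$$
The first conclusion follows from $(T^\pi)^nu\ge u-c\sum_{t<n}\gamma^t$. The second follows by applying $R^\pi$ to the hypothesis.

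## 3 Selective Trees and Selective PI

A *search tree* at $s$ is obtained from a single node labeled $s$ by finitely many expansions. Expanding a leaf labeled $x$ attaches one child for each pair $(a,x')$ with $P(x'|x,a)>0$.

Given a value function $v$, a leaf labeled $x$ has value $v(x)$. An internal node labeled $x$ has value
$$\max_a\Big[r(x,a)+\gamma\sum_{x'}P(x'|x,a)\cdot\text{value of child }(a,x')\Big].$$
We write $Q_v(s,a)$ for the bracket at the root of the tree at $s$.

**Definition 1.** Let $h\ge1$ and $\sigma\in\{0,1,\dots,\infty\}$. A tree has *shape* $(h,\sigma)$ if each of its leaves has depth between $h$ and $h+\sigma$.

> **Algorithm 1: Selective PI.** Given $v_0$, repeat for $k=0,1,\dots$:
> 1. At each state, choose a tree of shape $(h,\sigma)$.
> 2. Set $\pi_{k+1}(s)\in\arg\max_aQ_{v_k}(s,a)$ and $u_k(s)=Q_{v_k}(s,\pi_{k+1}(s))$.
> 3. Set $v_{k+1}=R^{\pi_{k+1}}u_k$.

For $\sigma=0$, the root values are $u_k=T^hv_k$. Algorithm 1 is then the noiseless $hm$-PI or $h\lambda$-PI in root-value form (Efroni et al. 2019, Remark 3), or $h$-PI (Efroni et al. 2018), according to the choice of $N$. Two numbers govern its behavior for $\sigma>0$:
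$$\Lambda=\gamma^h(1+\gamma)\beta,\qquad \Gamma=\gamma^hW .$$

| Return | $N$ | $\Lambda$ | $\Gamma$ |
|---|---|---|---|
| $m$-step | $m-1$ | $\gamma^{h+m-1}(1+\gamma)$ | $\gamma^h\frac{1-\gamma^m}{1-\gamma}$ |
| $\lambda$-return, $\lambda<1$ | $\Pr(N=n)=(1-\lambda)\lambda^n$ | $\gamma^h\frac{(1+\gamma)(1-\lambda)}{1-\gamma\lambda}$ | $\frac{\gamma^h}{1-\gamma\lambda}$ |
| exact evaluation | $\infty$ | $0$ | $\frac{\gamma^h}{1-\gamma}$ |

We say that the algorithm *always converges* if $v_k\to v^*$ for every MDP, initial value, choice of trees and tie-breaking. The positive results thus cover trees grown by any adaptive rule. The counterexamples in Theorems 4–6 use the same trees in every iteration.

By induction over a tree of shape $(h,\sigma)$, we have $Q_{v^*}(s,\pi(s))=(T^\pi v^*)(s)$ for every $\pi$. Likewise, for $c\ge0$,
$$v\le v'+c\quad\Longrightarrow\quad Q_v\le Q_{v'}+\gamma^hc.\tag{2}$$
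These facts give the following estimates (proof in Appendix A).

**Lemma 1.** *Let $v^*-E\le v\le v^*+U$ with $E,U\ge0$. Suppose that $u(s)=Q_v(s,\pi(s))\ge\max_aQ_v(s,a)-\delta$ for all $s$. Then*
$$v^*-\gamma^hE-\delta\le u\le v^*+\gamma^hU,$$
$$R^\pi u\le v^*+\beta\gamma^hU,\qquad T^\pi v^*\ge v^*-\gamma^h(E+U)-\delta .$$

## 4 Consistency Under Selective Search

**Definition 2.** The *inconsistency* of $v$ is $J(v)=\|(v-Tv)^+\|_\infty$. We call $v$ *consistent* if $J(v)=0$.

Consistency is the classical initial condition of Modified PI (Puterman and Shin 1978), and the value of any policy satisfies it. It implies the $h$-greedy consistency of Efroni et al. (2019), which for an $h$-greedy policy reads $T^hv\ge T^{h-1}v$.

When $\sigma\le1$, the tree built after a move contains everything the previous tree saw below that move. The agent can then be disappointed only through inconsistency at the leaves.

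**Lemma 2.** *If $\sigma\in\{0,1\}$, then*
$$T^{\pi_{k+1}}u_k\ge u_k-\gamma^h(1+\sigma\gamma)J(v_k).$$

**Proposition 3.** *If $\sigma\in\{0,1\}$, then*
$$J(v_{k+1})\le\gamma^h(1+\sigma\gamma)\beta\,J(v_k),$$
$$\|v^*-v_{k+1}\|_\infty\le\gamma^h\|v^*-v_k\|_\infty+\gamma^h(1+\sigma\gamma)\ell\,J(v_k).$$
*Hence Algorithm 1 always converges if $\sigma=0$, or if $\sigma=1$ and $\Lambda<1$. For $\sigma=1$ and consistent $v_0$, it contracts at rate $\gamma^h$ whatever the value of $\Lambda$.*

Both proofs are in Appendix A. For complete trees, Efroni et al. remove their consistency assumption by subtracting a constant from $v_0$, which changes no decision. That argument is unavailable here, because a constant is discounted differently at leaves of different depths. We show next that the assumption really is needed.

## 5 The Root Value Alone Is Not Sufficient for Selective Search

All our examples have nonpositive rewards and $v^*=0$, so we speak of costs and write $f=-v$ and $g=-u$. The *search cost* of action $a$ at $s$ is $-Q_v(s,a)$. It is at most the expected discounted cost of any line of play that starts with $a$ and is charged $f$ at the leaves.

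We begin with one extra ply.

**Theorem 4.** *Let $h\ge2$, $\sigma=1$ and $p_0=\Pr(N=0)$. If*
$$\Lambda-\gamma^hp_0\ge1,\tag{3}$$
*then, on a deterministic MDP with $h+1$ states, Algorithm 1 has a fixed point $\bar v\ne v^*$ with a suboptimal policy. If (3) is strict, $\bar v$ attracts an open set of initial values.*

*Consequently, when $p_0=0$, the algorithm always converges if and only if $\Lambda<1$. This covers all $m$-step returns with $m\ge2$.*

*Proof.* The states form a ring $y_0\to y_1\to\dots\to y_h\to y_0$, along which the action *advance* moves at no cost. State $y_0$ has a second action, *wait*, which is a self-loop of cost $1$.

Every state uses the complete tree of depth $h$, with two exceptions. At $y_0$, the single leaf below *advance* is expanded once more. If $p_0>0$, state $y_{h-1}$ uses the complete tree of depth $h+1$.

Let $\pi$ be the policy that waits at $y_0$. By (2), the map
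$$F(v)=R^\pi\big(Q_v(\cdot,\pi(\cdot))\big)$$
is a max-norm contraction. Let $\bar v=-f$ be its fixed point, and put $g(s)=-Q_{\bar v}(s,\pi(s))$. Since $F(0)(y_0)=-W$, we have $\bar v\ne v^*$. It remains to show that the search at $y_0$ prefers to wait, that is,
$$g(y_0)\le\gamma^{h+1}f(y_0).$$

Put $\phi=f(y_{h-1})$. Lines of play ending at the leaf $y_{h-1}$ give
$$g(y_0)\le1+\gamma^h\phi,\qquad g(y_h)\le\gamma^h\phi,$$
and also $g(y_{h-1})\le\gamma^{h+1}\phi$ if $p_0>0$.

A rollout from $y_{h-1}$ reaches $y_0$ after two free steps and then waits. With $M=\max\{N,1\}$, its cost, including the final root value, is therefore at most $\sum_{t=2}^M\gamma^t+\gamma^{M+h}\phi$. The expectation of this cost is $\phi$. Setting
$$b=\gamma^h\,\mathbb E[\gamma^M]=\gamma^h\big(\beta-(1-\gamma)p_0\big)<1,$$
we obtain
$$(1-\gamma)\gamma^h\phi\le\frac{\gamma^{h+2}-\gamma b}{1-b}.$$
Hence $\xi=1-(1-\gamma)g(y_0)$ satisfies
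$$\xi\ge\gamma-(1-\gamma)\gamma^h\phi\ge\frac{\gamma(1-\gamma^{h+1})}{1-b}.$$

The fixed-point equation at $y_0$ is $f(y_0)=\ell+\beta g(y_0)$, or equivalently $(1-\gamma)f(y_0)=1-\beta\xi$. Therefore
$$\begin{aligned}
\gamma^{h+1}f(y_0)-g(y_0)&=\frac{\xi(1-\gamma^{h+1}\beta)-(1-\gamma^{h+1})}{1-\gamma}\\
&\ge\frac{1-\gamma^{h+1}}{1-b}\cdot\frac{\gamma-\gamma^{h+2}\beta-1+b}{1-\gamma}\\
&=\frac{1-\gamma^{h+1}}{1-b}\,\big(\Lambda-\gamma^hp_0-1\big).
\end{aligned}$$

This is nonnegative under (3). If it is positive, *wait* is the unique best action on a ball around $\bar v$, where the update coincides with the contraction $F$. The last claim follows together with Proposition 3. ∎

**Remark 1.** For $p_0=0$, the example differs from uniform search by one node expansion, and it is the expansion that best-first search would make. Indeed, at $\bar v$ the complete depth-$h$ search at $y_0$ strictly prefers *advance*. Otherwise $\bar v$ would be a fixed point with $\sigma=0$, contradicting Proposition 3. The failure thus comes from checking the best move one ply further. Reusing subtrees between moves does not prevent it, since the retained subtree is already contained in the next tree.

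**Remark 2.** For $\lambda$-returns, (3) reads $\gamma(1-\lambda^2)\Gamma\ge1$. The left side tends to $1+\lambda$ as $\gamma\to1$, so every $\lambda\in(0,1)$ is affected. By Proposition 3 and Theorem 5 below, the algorithm always converges if $\min\{1,(1+\gamma)(1-\lambda)\}\Gamma<1$. The two conditions leave a gap of a factor at most $4/(3\gamma)$, which we have not closed.

With two extra plies, a search can see something that the next search does not. The result is then sharp for every return.

**Theorem 5.** *Let $h\ge1$ and $2\le\sigma\le\infty$, and let $N$ have any distribution.*

1. *In every run, $\|v^*-v_{k+1}\|_\pm\le\Gamma\|v^*-v_k\|_\pm$. In particular, Algorithm 1 always converges if $\Gamma<1$.*
2. *For every $K$, there is a run on a deterministic MDP, from a consistent $v_0\neq v^*$, in which equality holds for all $k<K$.*
3. *If $\Gamma>1$, there are an MDP with rewards in $[-1,0]$, trees of shape $(h,2)$ and a consistent $v_0$ for which no ties occur, $v_k$ does not converge, and*
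$$\|v^*-v^{\pi_k}\|_\infty=\frac1{1-\gamma}\qquad\text{for all }k\ge1.$$

The loss in the third statement is the largest that any policy can have. We prove this statement here and the first two in Appendix B.

*Proof of the third statement.* Since $\gamma^hW>1$, we have $W>1$. Fix $C\in(W,W^2)$. The inequalities $\theta^{2h}C<1$ and $\theta^hC+W-1<C$ hold at $\theta^h=1/W$, and therefore also slightly above it. So we can choose $\theta\in(0,\gamma)$, and then a large multiple $n\ge3h$ of $h$, such that $\eta=\theta^nC$ satisfies
$$\theta^{2h}C<1,\qquad 1+\eta<\theta^hW,\qquad \theta^hC+W-1+\eta\le C.\tag{4}$$
Note that $\theta^hC>1$.

*The MDP.* The states are $\mathbb Z_n$ and a cost-free absorbing state $z$. The free action *advance* leads from $j$ to $j-1$ with probability $\theta/\gamma$, and to $z$ otherwise. At multiples of $h$ there is also *wait*, a self-loop of cost $1$. All leaves below the root action *advance* have depth $h$. All leaves below the root action *wait* have depth $h+2$.

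*The invariant.* We show that $f_k=-v_k$ satisfies
$$f_k(z)=0,\qquad f_k(kh)\ge W,\qquad 0\le f_k(kh+j)\le C\theta^j\quad(0\le j<n).\tag{5}$$
Take $f_0(j)=W\theta^j$ and $f_0(z)=0$. Then (5) holds for $k=0$. Moreover, $v_0$ is consistent, because $\theta f_0(j-1)\le f_0(j)$ for all $j\in\mathbb Z_n$. Now assume (5) for $k$, and put $x=(k+1)h$.

*The search.* Advancing $h$ times shows that the search cost of *advance* at $x+j$ is at most
$$\theta^hf_k(kh+j)\le C\theta^{h+j}.$$
At multiples of $h$ other than $x$, this is below $1$ by (4), so *advance* is chosen.

At $x$ there is no choice along the way, so the search cost of *advance* equals $\theta^hf_k(kh)>1+\eta$. Waiting once and then advancing $h+1$ times passes the state $kh$ and costs
$$1+\gamma\theta^{h+1}f_k(kh+n-1)\le1+\eta .$$
Thus $\pi_{k+1}$ waits at $x$ and nowhere else. The root costs satisfy
$$1\le g(x)\le1+\eta,\qquad 0\le g(x+j)\le C\theta^{h+j}\quad(1\le j<n).$$

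*The return.* Clearly $f_{k+1}\ge0$ and $f_{k+1}(z)=0$. At $x$, we have $f_{k+1}(x)=\ell+\beta g(x)\in[W,W+\eta]\subseteq[W,C]$.

For $j\ge1$, condition on $N$. If $N<j$, the expected cost of the return from $x+j$ is
$$\theta^Ng(x+j-N)\le\theta^j\cdot\theta^hC.$$
If $N\ge j$, it is
$$\theta^j\Big(\sum_{t<N-j}\gamma^t+\gamma^{N-j}g(x)\Big)\le\theta^j\Big(\sum_{t=0}^N\gamma^t+\eta\Big).$$
Both bounds are at most $\theta^j\big(\theta^hC-1+\sum_{t=0}^N\gamma^t+\eta\big)$. Taking expectations and using (4) gives $f_{k+1}(x+j)\le C\theta^j$. This proves (5) for $k+1$.

Each $\pi_k$ waits forever at $kh$, where it loses $1/(1-\gamma)$. Finally, (5) shows that $f_k(0)$ is infinitely often at least $W>1$ and infinitely often at most $C\theta^{2h}<1$. ∎

In words, the agent waits because that branch sees past an undervalued state while the other does not. Waiting makes its own state undervalued, which causes the same mistake $h$ steps upstream in the next iteration.

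## 6 Complete Trees of State-Dependent Depth

The trees above compare actions at different depths, and one might suspect that this is the whole problem. We now remove that feature and also evaluate exactly.

Let $D$ be a finite set of positive integers. In *$D$-PI*, each iteration assigns a depth $d(s)\in D$ to each state, takes $\pi_{k+1}(s)$ greedy with respect to $T^{d(s)-1}v^{\pi_k}$, and computes $v^{\pi_{k+1}}$.

Along a trajectory with depths $d_0,d_1,\dots$, the search at time $t$ sees up to time $t+d_t$. The relevant times are the start and those at which this horizon *retreats*:
$$\mathcal I(d)=\{0\}\cup\{t\ge1:\ d_t\le d_{t-1}-2\},\qquad \Gamma_D=\sup_{d_0,d_1,\ldots\in D}\ \sum_{t\in\mathcal I(d)}\gamma^{t+d_t}.$$

**Theorem 6.** *Every run of $D$-PI satisfies*
$$\|v^*-v^{\pi_{k+1}}\|_\infty\le\Gamma_D\|v^*-v^{\pi_k}\|_\infty .$$
*If $\Gamma_D<1$, it therefore reaches an optimal policy in finitely many iterations. If $\Gamma_D>1$ and $\min D\ge2$, there are an MDP, a fixed assignment of depths and an initial policy for which it never reaches an optimal policy, however ties are broken.*

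The proof is in Appendix C. For $D=\{h,h+1\}$ the horizon never retreats, and $\Gamma_D=\gamma^h$. For $D=\{h,h'\}$ with $h'\ge h+2$, it can retreat at most every other step, which gives
$$\Gamma_D=\max\Big\{\frac{\gamma^h}{1-\gamma^2},\ \gamma^{h'}+\frac{\gamma^{h+1}}{1-\gamma^2}\Big\}.$$
For example, mixing depths $2$ and $3$ is safe at every discount. Mixing depths $2$ and $4$ is safe for $\gamma<1/\sqrt2$ and can cycle for every $\gamma>1/\sqrt2$.

Choosing the depths carefully need not help. Threshold-based Lookahead PI (TLPI) of Rosenberg et al. (2023) takes a target rate $\kappa\in(0,1)$ and an approximation of $v^*$. When the approximation is exact, TLPI uses the smallest depth $d$ with $\gamma^d\le\kappa$ at the states where
$$v^*(s)-(Tv^{\pi_k})(s)>\kappa\|v^*-v^{\pi_k}\|_\infty,$$
and depth $1$ elsewhere. Their convergence theorem asserts a finite bound on its number of iterations.

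**Proposition 7.** *For $\gamma=0.9$ and $\kappa=3/4$, there are a 16-state MDP and an initial policy from which TLPI, given the exact $v^*$, never terminates and never reaches an optimal policy.*

The proof is in Appendix D. The rule does bring every root value within $\kappa\|v^*-v^{\pi_k}\|_\infty$ of the optimum. The value of the new policy, however, can lie far below the root values.

## 7 Use the Root Value as a Floor

The examples above all rely on returns that are worse than the search promised. Such a return may reflect the agent's changes of plan rather than a low optimal value. The following algorithm ignores the shortfall. It also allows errors in both stages.

> **Algorithm 2: Selective PI with a floor.** Given $v_0$, repeat for $k=0,1,\dots$:
> 1. At each state, choose any tree whose leaves have depth at least $h$.
> 2. Choose $\pi_{k+1}$ so that $u_k(s)=Q_{v_k}(s,\pi_{k+1}(s))\ge\max_aQ_{v_k}(s,a)-\delta$ for all $s$.
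> 3. Set $v_{k+1}=\max\{u_k,\ R^{\pi_{k+1}}u_k\}+\epsilon_k$, where $\|\epsilon_k\|_\infty\le\epsilon$.

**Theorem 8.** *For every return, initial value and choice of trees, Algorithm 2 satisfies*
$$\|v^*-v^{\pi_{k+1}}\|_\infty\le\frac{\gamma^{(k+1)h}}{1-\gamma}\|v^*-v_0\|_\pm+\frac{2\gamma^h\epsilon+\delta}{(1-\gamma)(1-\gamma^h)}.$$

*Proof.* Let $E=\|(v^*-v_k)^+\|_\infty$ and $U=\|(v_k-v^*)^+\|_\infty$. By Lemma 1,
$$v^*-\gamma^hE-\delta\le\max\{u_k,R^{\pi_{k+1}}u_k\}\le v^*+\gamma^hU .$$
Thus $\|v^*-v_{k+1}\|_\pm\le\gamma^h\|v^*-v_k\|_\pm+2\epsilon+\delta$, and by iteration
$$\|v^*-v_k\|_\pm\le\gamma^{kh}\|v^*-v_0\|_\pm+\frac{2\epsilon+\delta}{1-\gamma^h}.$$
The last inequality of Lemma 1, together with (1) for $N=\infty$, gives
$$0\le v^*-v^{\pi_{k+1}}\le\frac{\gamma^h\|v^*-v_k\|_\pm+\delta}{1-\gamma}.$$
Combining the two displays proves the claim. ∎

The rate and the asymptotic error are exactly those that Efroni et al. (2019, Theorem 4) obtain for complete trees.

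**Remark 3.** If there are no errors, $\sigma\le1$ and $v_0$ is consistent, then Lemma 2, Proposition 3 and (1) show that the floor never changes the update. Note also that the floor is applied to the expected return. Applying it to individual sampled returns in a stochastic MDP introduces an upward bias, which must be counted in $\epsilon$.

## 8 Relation to Existing Work

That a search may pay to postpone an unwelcome evaluation is the horizon effect described by Berliner (1973). The closest formal treatment is by Issakkimuthu, Fern, and Tadepalli (2020). They show that search on a pruned tree, with the exact value of a policy at the leaves, can do worse than that policy by postponing an action forever. They also give a safety condition, which requires each subtree to be contained in the tree later built at its root. Our *wait* action is a device of their kind, and Lemma 2 uses their containment idea. Their results concern one improvement step. Ours determine when such losses reproduce themselves across iterations. In particular, Theorem 4 shows that containment does not ensure convergence under partial evaluation.

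The first statement of Theorem 5 is an estimate in the style of Singh and Yee (1994). Winnicki and Srikant (2023) use a related sufficient condition,
$$\gamma^{h-1}+2(1+\gamma^m)\frac{\gamma^{h-1}}{1-\gamma}<1,$$
for trajectory-based updates with complete trees. The other two statements show that, with selective trees, a condition of this kind is unavoidable even for synchronous noiseless updates.

Optimistic PI is known to cycle when states are updated asynchronously or at unequal frequencies (Williams and Baird 1993; Chen 2026). In our examples, every state is updated exactly in every iteration.

The floor adapts a known safeguard. Bertsekas and Yu (2012) protect asynchronous PI by adding a stopping option to policy evaluation. The highway gate of Wang et al. (2024) takes the larger of a one-step and a multi-step off-policy return. Our negative results show that a safeguard is needed even when the returns come from the current search policy.

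## 9 Numerical Examples

The numbers in this section are evaluated from closed forms.

Take the ring of Theorem 4 with $\gamma=0.9$, $h=2$ and $m=3$. At every state, search to depth two and then expand the leaf of the best line once. With $g(y_0)=1/(1-\gamma^4)$, the fixed point is
$$\big(f(y_0),f(y_1),f(y_2)\big)=(1+\gamma,\,0,\,\gamma)+\gamma^2g(y_0)\approx(4.255,\ 2.355,\ 3.255).$$
At $y_0$, the lines *advance–advance*, *wait–advance* and *wait–wait* cost $2.637$, $2.908$ and $5.347$. Plain depth-two search would act optimally. The extra expansion raises the cost of the first line to $3.102$, so the agent waits forever and earns $-10$ instead of $0$.

For $\gamma=0.97$, the discount in the experiments of Efroni et al. (2019), the table gives the smallest $h\ge2$ at which Algorithm 1 always converges.

| | $m=2$ | $m=5$ | $m=10$ | exact evaluation |
|---|---|---|---|---|
| $\sigma=0$ | 2 | 2 | 2 | 2 |
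| $\sigma=1$ | 22 | 19 | 14 | 2 |
| $\sigma\ge2$ | 23 | 51 | 72 | 116 |

In the absence of errors, Algorithm 2 converges at every depth in all of these cases.

## 10 Summary and Future Work

The convergence of PI with search-value backups depends on the shape of the trees as well as their depth. One extra ply makes the initial value matter, two extra plies can make even exact policy iteration cycle, and a floor at the root value removes both problems.

Some cases remain open: the boundary values $\Gamma=1$ and $\Gamma_D=1$, the gap for $\lambda$-returns in Remark 2, and sharpness at minimum depth one in Theorems 4 and 6. Our trees also back up exact maxima and expectations. The corresponding thresholds for the averaged, sampled backups of Monte Carlo Tree Search are a natural next question.

## A Proofs of Lemma 1, Lemma 2 and Proposition 3

*Proof of Lemma 1.* By (2),
$$Q_{v^*}-\gamma^hE\le Q_v\le Q_{v^*}+\gamma^hU .$$
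Since $\max_aQ_{v^*}(s,a)=v^*(s)$, the bounds on $u$ follow. Next,
$$R^\pi u\le R^\pi v^*+\beta\gamma^hU\le v^*+\beta\gamma^hU.$$
Finally, $T^\pi v^*\ge u-\gamma^hU\ge v^*-\gamma^h(E+U)-\delta$. ∎

*Proof of Lemma 2.* Drop the iteration index and fix $s$. Let $w(s')$ be the value of the child $(\pi(s),s')$ in the tree at $s$. Then
$$u(s)-(T^\pi u)(s)=\gamma\sum_{s'}P(s'|s,\pi(s))\big(w(s')-u(s')\big).$$

The subtree below that child has its leaves at depths $h-1$ or $h$, measured from the child. Expanding all leaves of depth $h-1$ turns it into the complete tree of depth $h$. The tree at $s'$ is this complete tree, with some leaves of depth $h$ expanded if $\sigma=1$.

An expansion replaces a leaf value $v(x)$ by $(Tv)(x)\ge v(x)-J(v)$. By induction toward the root, expanding any set of leaves of a common depth $d$ lowers the root value by at most $\gamma^dJ(v)$. Hence
$$w(s')-u(s')\le(\gamma^{h-1}+\sigma\gamma^h)J(v),$$
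which proves the lemma. ∎

*Proof of Proposition 3.* Let $c=\gamma^h(1+\sigma\gamma)J(v_k)$. Lemma 2 and (1) give
$$Tv_{k+1}\ge T^{\pi_{k+1}}v_{k+1}\ge v_{k+1}-\beta c,$$
which is the first inequality. They also give $v_{k+1}\ge u_k-\ell c$. With Lemma 1, this yields
$$v^*-\gamma^h\|v^*-v_k\|_\infty-\ell c\le v_{k+1}\le v^*+\gamma^h\|v^*-v_k\|_\infty,$$
which is the second. In each of the stated cases, $J(v_k)$ is zero or decays geometrically, so $v_k\to v^*$. ∎

## B Proof of Theorem 5, Statements 1 and 2

*Statement 1.* Let $E=\|(v^*-v_k)^+\|_\infty$, $U=\|(v_k-v^*)^+\|_\infty$ and $\pi=\pi_{k+1}$. By Lemma 1 with $\delta=0$, and by (1) applied to $v^*$,
$$v_{k+1}\ge R^\pi v^*-\beta\gamma^hE\ge v^*-\ell\gamma^h(E+U)-\beta\gamma^hE .$$
Also, $v_{k+1}\le v^*+\beta\gamma^hU$. Adding the two one-sided errors gives
$$\|v^*-v_{k+1}\|_\pm\le\gamma^h(\ell+\beta)(E+U)=\Gamma\|v^*-v_k\|_\pm .$$

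*Statement 2.* Take states $-1,0,\dots,Kh$, where $-1$ is absorbing and cost-free. The free action *advance* leads from $j\ge0$ to $j-1$. For $1\le i\le K$, state $ih$ also has a self-loop *wait* of cost $\gamma^h\Gamma^{i-1}$. As in Section 5, leaves have depth $h$ below the root action *advance* and depth $h+2$ below *wait*.

Let $f_0(j)=\gamma^j$ for $j\ge0$ and $f_0(-1)=0$. Then $v_0$ is consistent and $\|v^*-v_0\|_\pm=1$. We claim that, for $k\le K$,
$$f_k\ge0,\qquad f_k(j)=0\ \text{ for }j<kh,\qquad f_k(kh)=\Gamma^k .$$

Assume this for some $k<K$. At states $j<(k+1)h$, the search cost of *advance* is zero. The policy therefore advances there, and $f_{k+1}(j)=0$.

At $(k+1)h$, the search cost of *advance* is $\gamma^h\Gamma^k$. So is that of *wait*, since the line that waits once ends at $kh-1$. Break the tie toward *wait*. Then
$$f_{k+1}((k+1)h)=W\gamma^h\Gamma^k=\Gamma^{k+1},$$
which proves the claim. Together with statement 1, it gives $\|v^*-v_k\|_\pm=\Gamma^k$ for all $k\le K$. ∎

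## C Proof of Theorem 6

Let $v=v^{\pi_k}$, $\pi=\pi_{k+1}$ and $e_j=v^*-T^jv$. Since $v$ is consistent,
$$0\le e_{j+1}\le e_j\le\gamma^j\|v^*-v\|_\infty .\tag{6}$$

*The upper bound.* By the choice of $\pi(s)$,
$$(v^*-T^\pi v^*)(s)=e_{d(s)}(s)-\gamma\sum_{s'}P(s'|s,\pi(s))\,e_{d(s)-1}(s').$$
Sum this identity with discounting along a trajectory of $\pi$, writing $d_t=d(s_t)$:
$$(v^*-v^\pi)(s_0)=\mathbb E\Big[e_{d_0}(s_0)+\sum_{t\ge1}\gamma^t\big(e_{d_t}(s_t)-e_{d_{t-1}-1}(s_t)\big)\Big].$$
By (6), the term at time $t$ is nonpositive if $t\notin\mathcal I(d)$, and at most $\gamma^{t+d_t}\|v^*-v\|_\infty$ otherwise. This proves the bound. For $\Gamma_D<1$, an optimal policy is reached because there are finitely many policies.

*The construction.* Suppose $\Gamma_D>1$. Choose $d_0,\dots,d_n\in D$ such that the set $\mathcal I=\mathcal I(d)\subseteq\{0,\dots,n\}$ contains $n$ and
$$\Sigma=\sum_{t\in\mathcal I}\gamma^{t+d_t}>1.$$
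Fix $q\in(1/\Sigma,1/\sqrt\Sigma)$ and put $\theta=q\gamma^{d_0}$. Choose $\eta$ and an integer $L\ge2$ with
$$\theta^L\le\eta<(q-1/\Sigma)\gamma^{\max D}.$$

There is a cost-free absorbing state $z$. For each $i\in\mathbb Z_L$ there is a corridor $x_{i,0},\dots,x_{i,n}$, and we set $x_{i,n+1}=z$. State $x_{i,t}$ is searched to depth $d_t$. It has two actions: *continue*, which leads to $x_{i,t+1}$, and *leave*.

- If $t\in\mathcal I$, continuing costs $\gamma^{d_t}/\Sigma$ and leaving is free. With probability $q$, leaving enters a cost-free path of single-action states that arrives at $x_{i-1,0}$ exactly $d_t$ steps after $x_{i,t}$. Otherwise it leads to $z$.
- If $t\notin\mathcal I$, continuing is free. Leaving costs $\eta$ and leads to $z$.

Depths at single-action states are irrelevant. Every state has a free action, so $v^*=0$.

Call a policy *$i$-trapped* if it continues throughout corridor $i$ and leaves at $x_{j,0}$ for every $j\ne i$. If $\pi_k$ is $i$-trapped, then
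$$e_0(x_{i+j,0})=\theta^j\quad(0\le j<L),\qquad e_1(x_{i,0})\le\theta^L\le\eta,$$
where the second bound comes from leaving. In particular, $\pi_k$ is suboptimal. It suffices to show that $\pi_{k+1}$ is $(i+1)$-trapped.

We first claim that
$$e_{d_t-1}(x_{i+1,t+1})\le\eta\qquad(0\le t\le n).\tag{7}$$
For $t=n$ the state is $z$, and the claim is clear. For $t<n$ there are two cases.

- If $t+1\notin\mathcal I$, leaving costs $\eta$, and (7) follows because $d_t-1\ge1$.
- If $t+1\in\mathcal I$, then $d_t-1\ge d_{t+1}+1$. By (6) and by leaving, the left side is at most $q\gamma^{d_{t+1}}e_1(x_{i,0})\le\eta$.

Now compare search costs at $x_{i+1,t}$, using (7). If $t\notin\mathcal I$, continuing has search cost at most $\gamma\eta$, while leaving has search cost $\eta$. If $t\in\mathcal I$, continuing has search cost at most
$$\gamma^{d_t}/\Sigma+\eta<q\gamma^{d_t},$$
and the right side is the search cost of leaving. So $\pi_{k+1}$ continues throughout corridor $i+1$.

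At $x_{i+j,0}$ with $2\le j\le L$, leaving has search cost
$$\theta^j\le q^2\gamma^{d_0}<\gamma^{d_0}/\Sigma,$$
which is less than the immediate cost of continuing. So $\pi_{k+1}$ leaves there, and it is $(i+1)$-trapped. ∎

## D Proof of Proposition 7

For each $i\in\mathbb Z_4$, take four states $x_i,y_i,a_i,b_i$.

- States $a_i$ and $b_i$ each have one free action, with transitions $a_i\to b_i\to x_{i-1}$.
- At $x_i$, the free action *leave* goes to $a_i$ or $b_i$ with probability $1/2$ each. The action *wait* costs $1-\gamma^2$ and goes to $y_i$.
- At $y_i$, the free action *back* goes to $x_i$, and the free action *skip* goes to $x_{i-1}$.

Again $v^*=0$. Adding $1$ to all rewards places them in $[0,1]$, as Rosenberg et al. assume, and changes no decision of TLPI. Since $\gamma^3\le\kappa<\gamma^2$, the larger depth is $3$. Put $\theta=(\gamma^2+\gamma^3)/2=0.7695$, so that
$$\theta^2<\gamma\theta<\kappa<\theta .$$

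Call a policy *$i$-trapped* if it waits at $x_i$, goes back at $y_i$, and leaves at the other three states $x_j$. Suppose $\pi_k$ is $i$-trapped, and let $f=-v^{\pi_k}$. Then $f(x_{i+j})=\theta^j$ for $0\le j\le3$, and $\|f\|_\infty=1$.

*The one-step search.* For $1\le j\le4$, leaving at $x_{i+j}$ has one-step search cost $\theta^j$. For $j\le3$, we have $f(y_{i+j})\ge\gamma\theta^j$, so waiting has search cost at least $1-\gamma^2+\gamma^2\theta^j>\theta^j$. For $j=4$, waiting has search cost $f(x_i)=1$.

The one-step error at $x_{i+j}$ is therefore $\theta^j$. For $j=2,3,4$ it is below $\kappa$, so TLPI keeps depth $1$ and leaves. For $j=1$ it exceeds $\kappa$, so TLPI uses depth $3$.

At $y_{i+1}$, the one-step search costs are $\gamma\theta$ for *back* and $\gamma$ for *skip*. As $\gamma\theta<\kappa$, TLPI keeps depth $1$ and goes back.

*The depth-three search at $x_{i+1}$.* Leaving reaches $x_i$ after two or three steps. Its search cost is
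$$\tfrac12\gamma^3+\tfrac12\gamma^2\theta^4>0.50 .$$
The line *wait*, *skip*, *leave* shows that the search cost of waiting is at most
$$1-\gamma^2+\gamma^2\theta^4<0.48 .$$
So TLPI waits at $x_{i+1}$.

Hence $\pi_{k+1}$ is $(i+1)$-trapped. From any trapped initial policy, every policy is suboptimal and differs from its predecessor. ∎
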